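# When Does Auxiliary Calibration Survive a Nonlinear Nuisance Response? Phase Diagram, Sample Complexity, and Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

A target is observed through a Gaussian inverse problem contaminated by a nuisance, and a second channel measures only that nuisance. When both channels respond linearly, the minimax rate is known as a function of the two sample sizes. We determine it for nonlinear responses and correlated channel noise. Nonlinearity adds exactly two branches to the phase diagram. One is governed by the Hölder smoothness of the response. The other comes from its second derivative and is present even for polynomial responses. Both are attained, for all large sample sizes, by one fixed and arbitrarily small nonlinear extension of any linear model. We obtain a necessary and sufficient condition for the linear rates to persist, together with the auxiliary sample complexity when they do not. The linear phase diagram is a special case. We also prove a calibration-timing transition for semilinear parabolic equations with unrestricted initial state: early calibration needs a polynomial budget, and late calibration needs an exponential one.

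## 1 Introduction

A calibration measurement is useful when it predicts how a nuisance contaminates the data of interest. That prediction is often nonlinear, because sensors distort their input or the nuisance evolves between measurements. Linearization describes such a model in any fixed number of directions. It does not determine nonparametric rates, since many nuisance components that are individually undetectable can jointly have a large second-order effect.

We consider the two-channel experiment

$$Y=\mathsf Ax+\mathsf B(\theta)+n^{-1/2}\varepsilon,\qquad Z=\mathsf C(\theta)+m^{-1/2}\xi. \tag{1.1}$$

The target $x$ lies in a Sobolev ellipsoid, $\mathsf A$ is linear, and $\mathsf B,\mathsf C$ are known maps of the nuisance $\theta$. Anonymous (2026, Theorem 3.4) found the two-resource minimax rate for linear $\mathsf B,\mathsf C$ and independent white noises, under a Hilbert-scale link condition. That paper treats nonlinear models only through fixed-dimensional local limits. It lists growing-dimensional nonlinear models and correlated channel noise as open.

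**Contributions.** (i) We extend the global phase diagram to nonlinear responses and correlated noise, with upper and lower bounds that match up to constants, including on the phase boundaries (Theorem 3.1). Every linear model of the earlier theorem is covered (Proposition 2.3).

(ii) We find the exact thresholds on response smoothness and nuisance regularity at which the linear diagram fails, and we compute the auxiliary sample complexity on both sides (Corollaries 3.2 and 3.3). Below the regularity threshold, no amount of response smoothness restores the linear rate.

(iii) We prove global minimax bounds for semilinear parabolic nuisance dynamics with any globally Lipschitz nonlinearity and no bound on the initial state (Theorem 4.1). This result uses a spectral gap and assumes no link condition.

**Related work.** The experiment, the link condition and the linear rates are due to Anonymous (2026). Our methods draw on the estimation of scalar functionals. Ibragimov et al. (1987) and Nemirovski (1990; 2000) found smoothness thresholds for efficient estimation under Kolmogorov-width conditions, and our hidden-packing lower bound adapts their idea. Koltchinskii & Zhilova (2021), Koltchinskii & Li (2023) and Chang & Kuchibhotla (2026) develop bias reduction in Banach spaces. We use the sample-split Taylor expansion of Koltchinskii & Li, with truncated higher-order terms in the spirit of Robins et al. (2008). The elbow for quadratic functionals goes back to Bickel & Ritov (1988) and Donoho & Nussbaum (1990).

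Here a growing number of response coordinates must be estimated together. They share one bound on their bias, and their errors are amplified unequally by the inverse problem. This changes both the exponents and the thresholds. Without amplification, our second-order exponent agrees with the one Kennedy et al. (2024) obtain for a different problem, pointwise estimation of treatment effects. The parabolic analysis uses the Lyapunov–Perron method from inertial manifold theory (Foias et al., 1988). Nane & Tuan (2017) study regularization of a single-channel backward semilinear problem in white noise.

## 2 Nonlinear paired nuisance geometry

Hilbert spaces are real and separable. Constants in $\lesssim$ and $\asymp$ depend only on fixed structural parameters. Rate statements hold whenever $n$ and $m$ are both large enough, with no relation between them. We write $t_+=\max(t,0)$.

### 2.1 Paired nuisance set

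Let $L$ be positive self-adjoint on $\mathcal X$, with orthonormal eigenbasis $(e_j)$ and nondecreasing eigenvalues $\lambda_j\asymp j$. For a positive sequence $(a_j)$, let $a(L)$ be the multiplier $e_j\mapsto a_je_j$. Fix $a_j\asymp j^{-\alpha}$ with $\alpha\ge0$. For $\beta,R>0$ put

$$\mathcal X_\beta(R)=\{x:\|L^\beta x\|\le R\},\qquad J_n=\lfloor n^{1/(2\beta+2\alpha+1)}\rfloor,\qquad r_n=n^{-2\beta/(2\beta+2\alpha+1)} .$$

The nuisance enters (1.1) only through the set of pairs $(\mathsf C(\theta),\mathsf B(\theta))$. We therefore specify a model by a known nonempty *paired nuisance set* $\mathcal G\subseteq\mathcal Z\oplus\mathcal X$, and observe

$$Y=a(L)x+y+n^{-1/2}\varepsilon,\qquad Z=z+m^{-1/2}\xi,\qquad (z,y)\in\mathcal G. \tag{2.1}$$

The standard white noises $\varepsilon,\xi$ are jointly Gaussian. Their cross-covariance operator has norm at most a fixed $\varpi<1$. The minimax risk is

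$$\mathcal R_{n,m}(\mathcal G)=\inf_{\widehat x}\ \sup_{x\in\mathcal X_\beta(R),\ (z,y)\in\mathcal G}\mathbb E\|\widehat x-x\|^2 .$$

### 2.2 Link and translation conditions

The transfer from calibration to acquisition is measured by a positive sequence $(g_j)$ with one of three profiles, where $\kappa\in\mathbb R$ and $\Delta,\nu>0$:

- *algebraic:* $g_j\asymp j^\kappa$;
- *severe:* $g_j\asymp j^\kappa e^{\Delta j^\nu}$;
- *smoothing:* $g_j\asymp j^\kappa e^{-\Delta j^\nu}$.

Set $w_j=g_j/a_j$ and $p=2\alpha+2\kappa$. In the algebraic profile, $w_j^2\asymp j^p$.

Given an orthonormal system in $\mathcal Z$, possibly finite or empty, let $\Pi$ project onto its closed span and $\Pi_N$ onto the span of its first $N$ elements. For $s,\rho>0$ define

$$\mathcal W_s(\rho)=\{\eta\in\operatorname{ran}\Pi:\ \|\eta\|\le\rho,\ \ \|\eta-\Pi_N\eta\|\le\rho N^{-s}\text{ for all }N\ge1\}.$$

This class contains a Sobolev ellipsoid of order $s$.

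Write a smoothness index $k>0$ as $k=\ell+\vartheta$, with $\ell$ an integer and $0<\vartheta\le1$. Let $\Psi$ be an $\mathcal X$-valued map that is $\ell$ times continuously Fréchet differentiable near the closed $\rho$-ball of $\operatorname{ran}\Pi$. We write $\|\Psi\|_{C^k}\le\Lambda$ if, on that ball, the derivatives of orders $0,\dots,\ell$ are bounded by $\Lambda$ and $D^\ell\Psi$ is $\vartheta$-Hölder with constant $\Lambda$. Derivatives carry the multilinear operator norm. No Hilbert–Schmidt condition is imposed.

**Assumption 2.1 (Nonlinear link).** *There are a linear map $T:\mathcal Z\to\mathcal X$ with $\|T\|\le\Lambda$, an orthonormal system as above, and a map $\Psi$ with $\|\Psi\|_{C^k}\le\Lambda$, such that every $(z,y)\in\mathcal G$ satisfies*

$$\Pi z\in\mathcal W_s(\rho),\qquad y=g(L)\big[Tz+\Psi(\Pi z)\big]. \tag{2.2}$$

Only the component of $z$ that enters nonlinearly is restricted. Neither $T$ nor $\Psi$ needs to respect the eigenbasis of $L$.

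**Assumption 2.2 (Nuisance translation).** *There are $r>0$, $y^0\in\mathcal X$ and a map $x\mapsto z(x)$, defined on the finitely supported elements of $\mathcal X_\beta(r)$, such that*

$$(z(x),\,y^0-a(L)x)\in\mathcal G,\qquad \|z(x)-z(x')\|\le\Lambda\|w(L)^{-1}(x-x')\|.$$

This condition says that the nuisance can imitate the target. It is used only for lower bounds.

### 2.3 Linear models as a special case

For bounded linear $\mathsf B,\mathsf C$ and unrestricted $\theta$, Anonymous (2026) closes the relation $\{(\mathsf C\theta,\mathsf B\theta)\}$ and projects out its multivalued part. What remains is a target score $\mathsf A_0$ and a closed, densely defined transfer operator $\mathsf R$. Assumption 3.2 of that paper requires a unitary $U$ such that

$$\mathsf A_0=Ua(L),\qquad \operatorname{dom}\mathsf R^*=U\operatorname{dom}g(L),\qquad \|\mathsf R^*Uu\|\asymp\|g(L)u\|. \tag{2.3}$$

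We call $\mathcal G_0=\{(z,U^*\mathsf Rz):z\in\operatorname{dom}\mathsf R\}$ a *linear model*.

**Proposition 2.3 (The linear case).** *Under (2.3), $\mathcal G_0$ satisfies Assumptions 2.1 and 2.2 with $\Pi=0$ and $\Psi=0$, hence for every $s$ and $k$. For independent noises, $\mathcal R_{n,m}(\mathcal G_0)$ equals the minimax risk of the original experiment.*

## 3 Minimax rates and auxiliary sample complexity

### 3.1 Nonlinear phase diagram

For $b\in[0,1]$ and small $v>0$, define in the algebraic profile

$$\varphi_b(v)=\begin{cases}v^{2\beta/(2\beta+p+b)},&p+b>0,\\ v\log(1/v),&p+b=0\text{ and }b>0,\\ v,&\text{otherwise.}\end{cases} \tag{3.1}$$

Put $\varphi_b(v)=[\log(1/v)]^{-2\beta/\nu}$ in the severe profile and $\varphi_b(v)=v$ in the smoothing profile. In this notation the linear rate of Anonymous (2026, Theorem 3.4) is $r_n\vee\varphi_1(m^{-1})$. Define

$$q=\frac{4s}{4s+1},\qquad\gamma=\frac{2ks}{2s+1},\qquad \psi_m=\varphi_1(m^{-1})\vee\varphi_q(m^{-2q})\vee\varphi_0(m^{-\gamma}). \tag{3.2}$$

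We call the three terms the *linear*, *quadratic* and *remainder* branches.

**Theorem 3.1 (Nonlinear minimax phase diagram).** *Fix any $s,k>0$ and any of the three profiles.*

*(i) Under Assumption 2.1, $\mathcal R_{n,m}(\mathcal G)\lesssim r_n\vee\psi_m$.*

*(ii) Every model satisfies $\mathcal R_{n,m}(\mathcal G)\gtrsim r_n$. Under Assumption 2.2, $\mathcal R_{n,m}(\mathcal G)\gtrsim r_n\vee\varphi_1(m^{-1})$.*

*(iii) For every $\rho,\Lambda_0>0$ there is a map $\Psi:\ell^2\to\mathcal X$, independent of $n$ and $m$ and with $\|\Psi\|_{C^k}\le\Lambda_0$, that has the following property. For every linear model $\mathcal G_0$, the model*

$$\mathcal G^\sharp=\big\{\big((z,\eta),\ y+g(L)\Psi(\eta)\big):\ (z,y)\in\mathcal G_0,\ \eta\in\mathcal W_s(\rho),\ \Psi(\eta)\in\operatorname{dom}g(L)\big\}$$

*satisfies both assumptions, and*

$$\mathcal R_{n,m}(\mathcal G^\sharp)\asymp r_n\vee\psi_m. \tag{3.3}$$

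Thus $r_n\vee\psi_m$ is the exact worst-case rate under the two assumptions. In the algebraic profile with $p\ge0$, it reads

$$n^{-\frac{2\beta}{2\beta+2\alpha+1}}\ \vee\ m^{-\frac{2\beta}{2\beta+p+1}}\ \vee\ m^{-\frac{4q\beta}{2\beta+p+q}}\ \vee\ m^{-\frac{2\gamma\beta}{2\beta+p}}. \tag{3.4}$$

For a linear model we may take $s=1$ and $k=2$. Then $\psi_m\asymp\varphi_1(m^{-1})$, and parts (i) and (ii) recover all cases of the earlier theorem.

When $k\ge4$, the remainder branch is dominated by the quadratic one, because $\gamma>2q$ and $\varphi_0\lesssim\varphi_q$. Smoothness beyond order four therefore never improves the worst-case rate, and a cubic bias correction always suffices.

The quadratic branch arises as follows. Suppose the second-order term is estimated from $N$ nuisance coordinates, for a block of $J$ target coordinates. The variance is of order $N/m^2$ for each target coordinate, but the squared bias is of order $N^{-4s}$ for the whole block. The best total is $(J/m^2)^q$, and the optimal $N$ decreases with the target frequency. Appendix B builds the estimator on this principle. Appendix C proves that it cannot be improved, by encoding $J$ signs in the covariance of the nuisance.

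### 3.2 When the linear diagram persists

**Corollary 3.2 (Exact thresholds).** *The linear rate $\mathcal R_{n,m}(\mathcal G)\asymp r_n\vee\varphi_1(m^{-1})$ holds for every model satisfying Assumptions 2.1 and 2.2 in exactly the following cases.*

*(i) In the algebraic profile, when*

$$\gamma\ge\frac{2\beta+p_+}{2\beta+(p+1)_+}\qquad\text{and}\qquad 2q\ge\frac{2\beta+(p+q)_+}{2\beta+(p+1)_+},$$

*with the second inequality strict if $p+q=0$. For $p\ge0$ this is*

$$\min\Big\{\frac{2ks}{2s+1},\ 4s\Big\}\ \ge\ \frac{2\beta+p}{2\beta+p+1}. \tag{3.5}$$

*(ii) In the severe profile, always.*

*(iii) In the smoothing profile, when $s\ge1/4$ and $k\ge1+1/(2s)$.*

The right side of (3.5) is less than one. The linear rate can therefore persist when individual response coordinates cannot be estimated at the parametric rate.

As an example, work on the circle in the Fourier basis and suppose $s=\alpha+\beta\le1$. Let the calibration sensor apply a bi-Lipschitz bijection $\sigma:\mathbb R\to\mathbb R$, so that $\mathcal G=\{(\sigma\circ\theta,\theta):\|\theta\|_{H^s}\le1\}$. Composition with a Lipschitz function maps bounded subsets of $H^s$ to bounded subsets. Assumption 2.1 thus holds with $g_j=1$, $T=0$, $\Pi=I$, $\Psi(z)=\sigma^{-1}\circ z$ and $k=1$. Assumption 2.2 holds with $\theta=-a(L)x$. Condition (3.5) holds with equality, so the risk has order $r_n\vee r_m$, even if the sensor is not differentiable.

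Boundedness of $\Pi z$ alone would not suffice in Assumption 2.1. Take $\Psi(\eta)=c\|\eta\|^2e_1$ on an infinite-dimensional ball, and let the target cancel its effect on $Y$. The uniform mixture over $K$ orthogonal vectors of norm $\rho$ has $\chi^2$-divergence $(e^{m\rho^2}-1)/K$ from $\eta=0$ under independent noise. Letting $K\to\infty$ shows that the risk stays bounded away from zero at all budgets.

### 3.3 Auxiliary sample complexity

Set $V_b(0)=0$ and, for $J\ge1$,

$$V_b(J)=\sum_{j\le J}w_j^2j^{b-1}\quad(0<b\le1),\qquad V_0(J)=\max_{j\le J}w_j^2.$$

**Corollary 3.3 (Calibration budget).** *Let $B_b=J_n^{2\beta}V_b(J_n)$. In the algebraic and smoothing profiles, the worst-case rate (3.3) has order $r_n$ if and only if*

$$m\gtrsim m_{\rm crit}(n):=\max\big\{B_1,\ B_q^{1/(2q)},\ B_0^{1/\gamma}\big\}.$$

*In the severe profile, the condition is $\log m\gtrsim J_n^\nu$.*

The linear theory gives only the term $B_1$. For example, take the algebraic profile with $\alpha=\kappa=0$, $\beta=1$ and $s=1/10$.

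| Response | Calibration rate | $m_{\rm crit}(n)$ |
|---|---|---|
| linear | $m^{-2/3}$ | $n$ |
| $C^k$, any $k\ge3$ | $m^{-1/2}$ | $n^{4/3}$ |
| $C^2$ | $m^{-1/3}$ | $n^2$ |

## 4 Calibration timing under semilinear dynamics

We next let the nuisance evolve nonlinearly from an arbitrary initial state. The nonlinearity then acts on an unbounded class, so Assumption 2.1 is not available. Parabolic damping takes its place.

Let $\nu>1$ and $\mu_j=\lambda_j^\nu$, and suppose that $\mu_{j+1}-\mu_j\to\infty$. This holds for $\nu=2$ when $L^2$ is a Dirichlet Sturm–Liouville operator with $\mu_j=cj^2+O(1)$. Let $\Phi:[0,t_{\max}]\times\mathcal X\to\mathcal X$ be continuous, and $\Lambda$-Lipschitz in its second argument. Consider mild solutions of

$$\dot h_t+L^\nu h_t=\Phi(t,h_t). \tag{4.1}$$

Acquisition at time $t_a$ and calibration at time $\tau$, both fixed in $[0,t_{\max}]$, give the model $\mathcal G_\tau=\{(h_\tau,h_{t_a}):h_0\in\mathcal X\}$.

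**Theorem 4.1 (Semilinear timing transition).** *For every such $\Phi$, the following hold.*

*(i) If $\tau<t_a$, then for every $\nu'\in[0,\nu)$,*

$$r_n\lesssim\mathcal R_{n,m}(\mathcal G_\tau)\lesssim r_n\vee m^{-\beta/(\beta+(\alpha-\nu')_+)}.$$

*If also $\alpha+\beta<\nu$, then $\mathcal R_{n,m}(\mathcal G_\tau)\asymp r_n\vee m^{-1}$.*

*(ii) If $\tau=t_a$, then $\mathcal R_{n,m}(\mathcal G_\tau)\asymp r_n\vee r_m$.*

*(iii) If $\tau>t_a$, then $\mathcal R_{n,m}(\mathcal G_\tau)\asymp r_n\vee(\log m)^{-2\beta/\nu}$.*

A polynomial budget thus restores $r_n$ whenever $\tau\le t_a$, while late calibration requires $\log m\gtrsim J_n^\nu$. For direct sensors, this extends Theorem 4.1 of Anonymous (2026) from $\Phi=0$ to reaction-diffusion equations.

The late estimator uses both channels to reconstruct the nuisance. It takes the low modes at time $\tau$ from $Z$. It takes the high modes at time $t_a$ from $Y$, where the target is small, and then solves the resulting boundary problem in time. This controls the feedback from high to low modes without any bound on the state.

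## 5 Conclusion

A nonlinear nuisance response adds a quadratic branch and a remainder branch to the two-resource phase diagram. Corollary 3.2 identifies exactly when they matter. The contrast between early and late calibration survives globally Lipschitz dynamics.

The two new branches are worst-case statements, and a particular response may be easier. Our estimators use the response map and the regularity indices. The timing theorem concerns linear sensors, and we have matched its early calibration term only when $\alpha+\beta<\nu$. Adaptation and unknown responses are not treated.

## A Linear models and the linear branch

### A.1 Proof of Proposition 2.3

Theorems 2.1 and 3.1 of Anonymous (2026) state that, for unrestricted linear nuisance and a compact convex target class, the minimax risk equals that of a Gaussian shift with information operator

$$n\mathsf A_0^*[I+(n/m)\mathsf R\mathsf R^*]^{-1}\mathsf A_0.$$

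Apply them also to (2.1), using the closed subspace $\mathcal G_0$ as nuisance space and its coordinate projections as scores. The information operator is the same, so the two risks agree.

For finitely supported $u$, define $T^*u=\mathsf R^*Ug(L)^{-1}u$. By (2.3), $T^*$ extends to a bounded operator that is bounded below. Also $\mathsf R^*Uu=T^*g(L)u$ on all of $\operatorname{dom}g(L)$. For $z\in\operatorname{dom}\mathsf R$,

$$\langle U^*\mathsf Rz,e_j\rangle=\langle z,\mathsf R^*Ue_j\rangle=g_j\langle Tz,e_j\rangle .$$

This is Assumption 2.1.

For finitely supported $x$, put $z(x)=-T^*(TT^*)^{-1}w(L)^{-1}x$. For every $u\in\operatorname{dom}g(L)$,

$$\langle z(x),\mathsf R^*Uu\rangle=\langle Tz(x),g(L)u\rangle=-\langle a(L)x,u\rangle.$$

Since $\mathsf R=\mathsf R^{**}$, it follows that $(z(x),-a(L)x)\in\mathcal G_0$. This gives Assumption 2.2. □

### A.2 Common tools

*Rate calculation.* As $v\downarrow0$,

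$$\inf_{J\ge0}\{(J+1)^{-2\beta}+vV_b(J)\}\asymp\varphi_b(v). \tag{A.1}$$

Indeed, for $J\ge1$ the three cases of (3.1) have $V_b(J)\asymp J^{p+b}$, $\log(1+J)$ and $1$, respectively. The smoothing profile has $V_b(J)\asymp1$. The severe profile has $\log V_b(J)\asymp J^\nu$ for large $J$. Balancing the decreasing and increasing terms gives (A.1).

*Correlated noise.* The joint noise covariance dominates $(1-\varpi)I$. Experiment (2.1) can therefore be generated by adding independent Gaussian noise to the experiment with independent channels and budgets $n/(1-\varpi)$, $m/(1-\varpi)$. This rescaling changes our rates by constants, so all lower bounds may be proved for independent channels. The upper bounds use only the marginal laws of $\varepsilon$ and $\xi$.

*Closure.* Projection onto $\mathcal X_\beta(R)$ does not increase the loss, so estimators may be assumed to take values there. The loss is then bounded, and the law of the data is continuous in total variation as a function of $(z,y)$. Hence $\mathcal G$ and its closure have the same minimax risk, as in Anonymous (2026, Lemma D.6).

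*Assouad's lemma* (Tsybakov, 2009, Chapter 2). Let $P_\omega$, $\omega\in\{\pm1\}^I$, be a finite family in which neighbouring laws have Kullback–Leibler divergence at most $1/2$. For every estimator,

$$2^{-|I|}\sum_\omega\mathbb E_\omega\sum_{j\in I}(\widehat x_j-\omega_j\delta_j)^2\ge\frac14\sum_{j\in I}\delta_j^2. \tag{A.2}$$

We also use its two-point form: two admissible laws with divergence at most $1/2$ force a risk of at least a constant times the squared distance between their targets.

### A.3 Proof of Theorem 3.1(ii)

Fix $r'>0$ and positive numbers $\sigma_j$. Consider finitely supported $\delta\in\mathcal X_\beta(r')$ with $0\le\delta_j\le\sigma_j$. We claim that

$$\sup_\delta\|\delta\|^2\gtrsim\inf_{J\ge0}\Big\{(J+1)^{-2\beta}+\sum_{j\le J}\sigma_j^2\Big\}. \tag{A.3}$$

If $\sum_j\lambda_j^{2\beta}\sigma_j^2\le r'^2$, use truncations of $(\sigma_j)$. Otherwise, let $J$ be the largest index with $\sum_{j\le J}\lambda_j^{2\beta}\sigma_j^2\le r'^2$. Take $\delta_j=\sigma_j$ for $j\le J$, and choose $\delta_{J+1}$ so that $\|L^\beta\delta\|=r'$. Then $\|\delta\|^2$ is at least $\sum_{j\le J}\sigma_j^2$ and at least $r'^2\lambda_{J+1}^{-2\beta}$. This proves the claim.

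First fix the nuisance and take $r'=R$ and $\sigma_j^2=1/(4na_j^2)$. The targets $x_\omega=\sum_j\omega_j\delta_je_j$ satisfy the hypothesis of (A.2), and (A.3) gives $r_n$.

Next take $r'=r\wedge R$ and $\sigma_j^2=w_j^2/(4\Lambda^2m)$, and pair $x_\omega$ with the nuisance $(z(x_\omega),y^0-a(L)x_\omega)$. The mean of $Y$ is always $y^0$. Neighbouring divergences are at most $2m\Lambda^2\delta_j^2/w_j^2\le1/2$. Now (A.1)–(A.3) give $\varphi_1(m^{-1})$. □

## B Bias correction and the upper bound

If $k>4$, Assumption 2.1 also holds with $k=4$, and $\psi_m$ has the same order for both values. We may therefore assume $k\le4$, so that $\ell\le3$.

### B.1 Estimating the response

Write $\eta=\Pi z$ and $f=Tz+\Psi(\eta)$, so that $y_j=g_jf_j$. Adjoin three auxiliary white noises to $\xi$ and apply an orthogonal $4\times4$ matrix whose first column has entries $1/2$. This produces four observable independent copies

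$$Z^{(i)}=z+\sigma\xi^{(i)},\qquad \sigma^2=4/m,\qquad i=0,\dots,3.$$

By Jensen's inequality, the auxiliary randomness can be averaged out at the end without increasing the risk.

Put $d=\lceil m^{1/(2s+1)}\rceil$, so that $d\le m$ for large $m$. Let $\widehat\eta$ be the projection of $\Pi_dZ^{(0)}$ onto the ball of radius $\rho$, and let $h=\eta-\widehat\eta$. Then $\|h\|\le2\rho$ and $\|h\|\le\rho d^{-s}+\sigma\|\Pi_d\xi^{(0)}\|$. Consequently

$$\mathbb E\|h\|^{u}\lesssim d^{-su}\quad\text{for each fixed }u>0,\qquad \|h-\Pi_Nh\|\le\rho N^{-s}\quad\text{for }N\ge d. \tag{B.1}$$

The second bound holds because $\widehat\eta\in\operatorname{ran}\Pi_d$.

Let $H_i=\Pi Z^{(i)}-\widehat\eta=h+\sigma\Pi\xi^{(i)}$. Let $D_{i,j}$ be the symmetric $i$-linear form $\langle D^i\Psi(\widehat\eta)[\cdot],e_j\rangle$. For an integer $N$ with $d\le N\le md$, set $N'=\lceil\sqrt{Nm}\rceil\ge d$ and define

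$$\begin{aligned}S_{1,j}&=D_{1,j}[H_1],\\ S_{2,j}&=D_{2,j}[\Pi_NH_1,\ (2\Pi-\Pi_N)H_2],\\ S_{3,j}&=D_{3,j}[\Pi_{N'}H_1,\ \Pi_{N'}H_2,\ (3\Pi-2\Pi_{N'})H_3].\end{aligned}$$

Only the last argument of each form contains infinite-dimensional noise. That noise is evaluated at a bounded linear functional determined by the earlier, independent copies, so each expression is well defined. Set

$$\widehat f_{N,j}=\langle Z^{(1)},T^*e_j\rangle+\langle\Psi(\widehat\eta),e_j\rangle+\sum_{i=1}^{\ell}\frac{S_{i,j}}{i!}.$$

**Lemma B.1 (Vector bias and coordinate variance).** *There are $\mathcal X$-valued random vectors $b$ and $c_N$, with $b$ the same for every $N$, such that $f_j-\widehat f_{N,j}=b_j+c_{N,j}+\zeta_{N,j}$ and*

$$\mathbb E\|b\|^2\lesssim m^{-\gamma},\qquad\mathbb E\|c_N\|^2\lesssim N^{-4s},\qquad\mathbb E\zeta_{N,j}^2\lesssim\frac1m+\frac N{m^2}.$$

*The bounds are uniform in $j$, in $d\le N\le md$, and over $\mathcal G$.*

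*Proof.* Let $b$ be the remainder in the order-$\ell$ Taylor expansion of $\Psi(\eta)$ about $\widehat\eta$. Then $\|b\|\le\Lambda\|h\|^k$, and (B.1) gives the first bound.

Condition on $Z^{(0)}$, and write $t=h-\Pi_Nh$ and $t'=h-\Pi_{N'}h$. By independence and symmetry, the conditional means of $S_{1,j},S_{2,j},S_{3,j}$ are

$$D_{1,j}[h],\qquad D_{2,j}[h,h]-D_{2,j}[t,t],$$

$$D_{3,j}[h,h,h]-D_{3,j}[3\Pi_{N'}h+t',t',t'].$$

The conditional mean of $f_j-\widehat f_{N,j}$ is therefore $b_j+c_{N,j}$, where

$$c_N=\tfrac12D^2\Psi(\widehat\eta)[t,t]+\tfrac16D^3\Psi(\widehat\eta)[3\Pi_{N'}h+t',t',t']$$

and terms of order above $\ell$ are omitted. By (B.1) and $N\le md$,

$$\mathbb E\|c_N\|^2\lesssim N^{-4s}+d^{-2s}(Nm)^{-2s}\lesssim N^{-4s}.$$

For the centred part, write $S_{i,j}=F[H_1,\dots,H_i]$. The form $F$ has norm at most $3\Lambda$. Its first $i-1$ arguments pass through a projection of rank at most $K$, where $K=N$ for $i\le2$ and $K=N'$ for $i=3$. Telescoping gives

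$$S_{i,j}-F[h,\dots,h]=\sigma\sum_{u=1}^iF[H_1,\dots,H_{u-1},\Pi\xi^{(u)},h,\dots,h].$$

Integrate the $u$th term first over $\xi^{(u)}$ and then over the earlier copies. Its conditional second moment, including the factor $\sigma$, is at most $9\Lambda^2\sigma^2(\|h\|^2+K\sigma^2)^{i-1}$. For each $i\le3$ this is $O(m^{-1}(1+N/m))$, since $\|h\|\le2\rho$ and $(N'/m)^2\lesssim N/m$. The term containing $T$ has variance at most $\Lambda^2\sigma^2$. □

### B.2 Proof of Theorem 3.1(i)

For $l\ge0$ let

$$N_l=d\vee\big\lceil(m^2/2^l)^{1/(4s+1)}\big\rceil.$$

Since $2/(4s+1)<1+1/(2s+1)$, we have $N_l\le md$ for all $l$ when $m$ is large. For $2^l\le j<2^{l+1}$,

$$N_l^{-4s}\le m^{-2q}2^{lq},\qquad N_l/m^2\lesssim m^{-1}+m^{-2q}j^{q-1}.$$

Given a cutoff $J$, put $\widehat x_j=0$ for $j>J$ and

$$\widehat x_j=a_j^{-1}\big(Y_j-g_j\widehat f_{N_l,j}\big)\qquad\text{for }j\le J,\ \ 2^l\le j<2^{l+1}.$$

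For $j\le J$ the error is $n^{-1/2}a_j^{-1}\varepsilon_j+w_j(f_j-\widehat f_{N_l,j})$. Let $W_l$ be the maximum of $w_j^2$ over the retained indices of the $l$th block. Lemma B.1 gives

$$\begin{aligned}\mathbb E\|\widehat x-x\|^2\lesssim{}&(J+1)^{-2\beta}+\frac{J^{2\alpha+1}}n+\frac{V_1(J)}m+m^{-\gamma}V_0(J)\\&+m^{-2q}\Big[V_q(J)+\sum_{2^l\le J}2^{lq}W_l\Big].\end{aligned}\tag{B.2}$$

In the algebraic profile, the last sum has order $\sum_{2^l\le J}2^{l(p+q)}\asymp V_q(J)$. In the smoothing profile, both quantities have order one for $J\ge1$. In these two profiles, take $J$ to be the minimum of $J_n$ and of near-minimizers of (A.1) for

$$(b,v)=(1,m^{-1}),\quad(q,m^{-2q}),\quad(0,m^{-\gamma}).$$

Each $V_b$ is nondecreasing, so (B.2) is $O(r_n\vee\psi_m)$.

In the severe profile, the terms involving $m$ are at most $Cm^{-c}e^{CJ^\nu}$ for some $c,C>0$. Take $J=J_n\wedge\lfloor c'(\log m)^{1/\nu}\rfloor$ with $c'$ small. □

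## C An extremal nonlinear model

We prove Theorem 3.1(iii). In the severe profile, $\psi_m\asymp\varphi_1(m^{-1})$ and $\Psi=0$ suffices. Assume from now on that the profile is algebraic or smoothing.

Let $N$ range over the powers of two above a large fixed $N_0\ge32$. Assign consecutive coordinates of $\ell^2$ to blocks $E_N$ and $E_N'$, of dimensions $2N$ and $N$. Both blocks lie within the first $6N$ coordinates. Put $\rho_N=c_0N^{-s}$. If $c_0\le1$ is small enough, a geometric sum shows that

$$\text{components of norm at most }\rho_N\text{ in every }E_N\text{ and }E_N'\ \Longrightarrow\ \eta\in\mathcal W_s(\rho). \tag{C.1}$$

We construct maps $\Psi_{\rm rem}$ and $\Psi_{\rm quad}$ that vanish at zero and have finite $C^k$ norm. We then set

$$\Psi=c_1(\Psi_{\rm rem}+\Psi_{\rm quad})$$

with a small fixed $c_1>0$. By Proposition 2.3, $\mathcal G^\sharp$ satisfies Assumption 2.1, and it satisfies Assumption 2.2 through $\eta=0$. In view of parts (i) and (ii), only the two new lower bounds remain.

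Both use the submodel

$$(z,y)=(0,0),\qquad x=-w(L)\Psi(\eta). \tag{C.2}$$

Here $Y$ is pure noise for every $n$. The only informative observation is $\eta+m^{-1/2}\xi$.

### C.1 The remainder branch

By the Varshamov–Gilbert bound, $\{\pm1\}^N$ contains $A_N\ge e^{N/8}$ points at pairwise Hamming distance at least $N/4$. After scaling, these give points $u_{N,i}\in E_N'$ of norm $\rho_N$, at pairwise distance at least $\rho_N$.

Put $m_N=N/(16\rho_N^2)$. Let $\mathcal L_i$ be the likelihood ratio of $\eta=u_{N,i}$ against $\eta=0$ at budget $m_N$, so that $\mathbb E_0\mathcal L_i^2=e^{N/16}$. Averaging over independent random signs shows that some fixed signs $\omega_{N,i}$ satisfy

$$\mathbb E_0\Big|A_N^{-1}\sum_i\omega_{N,i}\mathcal L_i\Big|\le\big(e^{N/16}/A_N\big)^{1/2}\le\frac12. \tag{C.3}$$

Under the uniform prior on $i$, let $\bar\omega$ be the posterior mean of $\omega_{N,i}$. The left side of (C.3) equals $\mathbb E|\bar\omega|$. The Bayes risk for estimating the sign is therefore $1-\mathbb E\bar\omega^2\ge1/2$. The same bound holds at every smaller budget.

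In the algebraic profile with $p>0$, set $j(N)=\lceil N^{2ks/(2\beta+p)}\rceil$. Otherwise set $j(N)=1$. Choose a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/16,\infty)$, and define

$$\Psi_{\rm rem}(\eta)=\sum_{N,i}\omega_{N,i}\,\rho_N^k\,\chi\big(\|\eta-u_{N,i}\|^2/\rho_N^2\big)\,e_{j(N)}.$$

The supports of the summands are pairwise disjoint and do not meet $\bigoplus_NE_N$. The $u$th derivative of a summand is $O(\rho_N^{k-u})$ for $u\le\ell+1$. Hence the series and its derivatives through order $\ell$ converge uniformly, and the $\ell$th derivatives of the summands are uniformly $\vartheta$-Hölder. At most two summands are active at any pair of points, so $\|\Psi_{\rm rem}\|_{C^k}<\infty$. The map $\Psi_{\rm quad}$ below vanishes on each $E_N'$.

Given $m$, take the least $N$ with $m_N\ge m$. Then $N\asymp m^{1/(2s+1)}$. At $\eta=u_{N,i}$, the target (C.2) is

$$x=-c_1\omega_{N,i}\rho_N^kw_{j(N)}e_{j(N)}.$$

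By the choice of $j(N)$, $\|L^\beta x\|\le Cc_1\le R$. The minimax risk is thus at least a constant times

$$w_{j(N)}^2N^{-2ks}\asymp\varphi_0(m^{-\gamma}).$$

### C.2 The quadratic branch

We need many matrices that are orthogonal in Hilbert–Schmidt norm and whose combinations have small operator norm. The next lemma is a standard instance of the existence of almost spherical sections (Figiel et al., 1977). We include a proof.

**Lemma C.1.** *For $1\le J\le N/4$ there are real $N\times N$ matrices $M_1,\dots,M_J$ such that $\operatorname{tr}(M_i^\top M_j)=N\mathbf 1_{i=j}$ and $\|\sum_jt_jM_j\|_{\rm op}\le12\|t\|$ for all $t\in\mathbb R^J$.*

*Proof.* Let the matrices $G_j$ have independent $N(0,1/N)$ entries. For unit vectors $t,u,v$, the variable $\sum_jt_j\langle u,G_jv\rangle$ is $N(0,1/N)$. Take $1/8$-nets of the three spheres, each of size at most $17^N$. Except with probability $2\cdot17^{3N}e^{-25N/2}<1/2$, the trilinear form is bounded by $5$ on the nets. Its norm is then at most $5/(1-3/8)=8$.

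The Gram matrix $\Gamma_{ij}=N^{-1}\operatorname{tr}(G_i^\top G_j)$ satisfies

$$\mathbb E\|\Gamma-I\|_{\rm HS}^2=(J^2+J)/N^2\le1/8.$$

So $\Gamma\succeq I/2$ with probability at least $1/2$. Choose a realization with both properties, and put $M_j=\sum_i(\Gamma^{-1/2})_{ij}G_i$. The constant is $8\sqrt2<12$. □

**The map.** We distinguish three cases.

- Case 1: the profile is algebraic and $p+q>0$.
- Case 2: the profile is algebraic and $p+q=0$.
- Case 3: the profile is algebraic with $p+q<0$, or it is smoothing.

In Case 1, comparison of exponents shows that $\varphi_q(m^{-2q})\lesssim\varphi_1(m^{-1})$ unless

$$4s<\frac{2\beta+p}{2\beta+p+1}. \tag{C.4}$$

If (C.4) fails, take $\Psi_{\rm quad}=0$ and use part (ii). If it holds, then $2\beta+p>0$, and we set $\epsilon=4s/(2\beta+p)\in(0,1)$. In Cases 2 and 3, set $\epsilon=\min\{1/2,s/\beta\}$.

Let $J(N)=\lfloor N^\epsilon\rfloor$, and choose $N_0$ so that $J(N)\le N/4$ for $N\ge N_0$. Take matrices $M_{N,j}$, $j\le J(N)$, from Lemma C.1. Write the component of $\eta$ in $E_N$ as $\eta_N=(u_N,v_N)\in\mathbb R^N\oplus\mathbb R^N$, and define

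$$\Psi_{\rm quad}(\eta)=\sum_N\sum_{j\le J(N)}\langle u_N,M_{N,j}v_N\rangle\,e_j.$$

The $N$th summand has norm at most $12\|u_N\|\|v_N\|$. By Cauchy–Schwarz, $\Psi_{\rm quad}$ is the diagonal of a bounded bilinear map. It therefore has finite $C^k$ norm on the ball for every $k$.

**Active blocks.** The map is now fixed, and only the prior depends on $m$. Put

$$K_N=\lceil m^2N^{-4s-1}\rceil,\qquad I_N=\{K_N,\dots,2K_N-1\}.$$

Let $N_*$ be the least block size with $2K_N\le J(N)$. Then

$$N_*\asymp m^{2/(4s+1+\epsilon)},\qquad K_{N_*}\asymp m^2N_*^{-4s-1}\asymp N_*^\epsilon. \tag{C.5}$$

Choose a set $\mathcal N$ of active block sizes as follows.

- In Case 1, $\mathcal N=\{N_*\}$.
- In Case 2, $\mathcal N$ consists of all $N=4^iN_*$, $i\ge0$, with $N^{4s+1}\le m^2$. Thus $|\mathcal N|\asymp\log m$.
- In Case 3, $\mathcal N$ consists of the least $N$ with $N^{4s+1}\ge m^2$. Thus $K_N=1$.

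For large $m$, each active $N$ satisfies $N\ge N_*$, $I_N\subseteq\{1,\dots,J(N)\}$ and $K_N\asymp m^2N^{-4s-1}$. The sets $I_N$ are disjoint. In Case 2 this follows from $\lceil4t\rceil\ge2\lceil t\rceil$ for $t\ge1$.

For $\eta$ supported on the active blocks, the target (C.2) satisfies

$$\|L^\beta x\|\le Cc_1\sum_{N\in\mathcal N}b_N\|\eta_N\|^2,\qquad b_N:=\max_{j\le J(N)}j^\beta w_j,\qquad\sum_{N\in\mathcal N}b_N\rho_N^2\le C. \tag{C.6}$$

For the last inequality, Case 1 has a single block and $b_N\lesssim N^{2s}$. In the other cases $(w_j)$ is bounded, so $b_N\lesssim N^s$.

**The prior.** Draw independent uniform signs $\omega_j$ for $j\in I=\bigcup_{N\in\mathcal N}I_N$, and set

$$M_N(\omega)=\frac1{24\sqrt{K_N}}\sum_{j\in I_N}\omega_jM_{N,j},\qquad\text{so that }\|M_N(\omega)\|_{\rm op}\le\frac12 .$$

Given $\omega$, let the active components $\eta_N$ be independent centred Gaussian vectors with covariances

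$$\Sigma_{N,\omega}=\frac{\rho_N^2}{8N}\begin{pmatrix}I&M_N(\omega)\\M_N(\omega)^\top&I\end{pmatrix}.$$

All other components are zero. Define $x$ by (C.2).

*Divergence.* Given $\omega$, the observed block is centred Gaussian with covariance $S=\Sigma_{N,\omega}+m^{-1}I$. For two covariances $S,S'\succeq m^{-1}I$, the sum of the two Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}\big[S^{-1}(S'-S)S'^{-1}(S'-S)\big]\le\tfrac12m^2\|S-S'\|_{\rm HS}^2.$$

Flipping one sign in $I_N$ changes only that block. The divergence is then at most

$$m^2\Big(\frac{\rho_N^2}{8N}\Big)^2\frac N{144K_N}\le\frac12. \tag{C.7}$$

*Separation.* By the trace orthogonality in Lemma C.1 and the disjointness of the sets $I_N$, each $j\in I_N$ has

$$\mathbb E[x_j\mid\omega]=-\omega_j\delta_j,\qquad\delta_j=\frac{c_1w_j\rho_N^2}{192\sqrt{K_N}},\qquad\delta_j^2\asymp\frac{w_j^2N}{m^2}.$$

A quadratic form with symmetric matrix $A$ in an $N(0,\Sigma)$ vector has variance at most $2\|\Sigma\|_{\rm op}^2\|A\|_{\rm HS}^2$. Summing over all active blocks and using (C.5) gives

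$$\operatorname{Var}(x_j\mid\omega)\lesssim w_j^2\sum_{N'\in\mathcal N}N'^{-4s-1}\lesssim\frac{w_j^2N_*^\epsilon}{m^2}=o(\delta_j^2).$$

This is uniform in $j$ and $\omega$, since $\epsilon<1$ and $N\ge N_*$. Combine (A.2) and (C.7) with the inequality

$$(\widehat x_j-x_j)^2\ge\tfrac12(\widehat x_j+\omega_j\delta_j)^2-(x_j+\omega_j\delta_j)^2.$$

It follows that every estimator has prior risk at least

$$\Big(\frac18-o(1)\Big)\sum_{j\in I}\delta_j^2\ \asymp\ m^{-2q}\sum_{N\in\mathcal N}K_N^{p+q}. \tag{C.8}$$

Here we used $K_NN/m^2\asymp N^{-4s}\asymp(K_N/m^2)^q$.

In Case 1, (C.5) gives $K_{N_*}\asymp m^{2q/(2\beta+p+q)}$, so (C.8) has order $m^{-4q\beta/(2\beta+p+q)}$. In Case 2 its order is $m^{-2q}\log m$. In Case 3 it is $m^{-2q}$. In each case this is the order of $\varphi_q(m^{-2q})$.

*Support.* Let $\mathcal E$ be the event that $\|\eta_N\|\le\rho_N$ for all active $N$. By (C.1) and (C.6), the parameters are admissible on $\mathcal E$ when $c_1$ is small. Since $\Sigma_{N,\omega}\preceq\frac{3\rho_N^2}{16N}I$,

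$$\mathbb P(\mathcal E^c)\le\sum_{N\in\mathcal N}\mathbb P(\chi^2_{2N}>16N/3)\lesssim e^{-cN_*}.$$

Minkowski's inequality and (C.6) give $\mathbb E\|x\|^4\lesssim1$. For an estimator with values in $\mathcal X_\beta(R)$, the event $\mathcal E^c$ therefore contributes $O(e^{-cN_*/2})$ to the prior risk. This is negligible compared with (C.8). Hence

$$\mathcal R_{n,m}(\mathcal G^\sharp)\gtrsim\varphi_q(m^{-2q}),$$

which completes the proof of Theorem 3.1. □

### C.3 Proofs of Corollaries 3.2 and 3.3

If $\psi_m\lesssim\varphi_1(m^{-1})$, parts (i) and (ii) of Theorem 3.1 give the linear rate for every model. For the converse, apply part (iii) with $n$ so large that $r_n\le\varphi_1(m^{-1})$. In the algebraic profile, $\varphi_b(v)$ has exponent $2\beta/(2\beta+(p+b)_+)$, with an extra logarithm exactly when $p+b=0$ and $b>0$. Comparing these exponents and logarithms gives Corollary 3.2(i). The other two profiles are immediate.

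In the algebraic and smoothing profiles, the definition of $\varphi_b$ shows that $\varphi_b(v)\lesssim J_n^{-2\beta}$ exactly when $v\lesssim1/B_b$. Applying this to each branch gives $m_{\rm crit}(n)$. In the severe profile, solve $(\log m)^{-2\beta/\nu}\lesssim J_n^{-2\beta}$. □

## D Semilinear timing

Write $G=L^\nu$. For a cutoff $J$, let $P$ project onto $e_1,\dots,e_J$ and let $Q=I-P$. Put

$$\mu=\tfrac12(\mu_J+\mu_{J+1})\asymp J^\nu,\qquad \varkappa=\tfrac12(\mu_{J+1}-\mu_J).$$

We take $J$ large enough that $\varkappa\ge4\Lambda$.

### D.1 A mixed boundary problem

On an interval $[t_0,t_1]$, consider the equation

$$h_t=\zeta_t+\int_{t_0}^te^{-(t-u)G}Q\Phi(u,h_u)\,du-\int_t^{t_1}e^{(u-t)G}P\Phi(u,h_u)\,du. \tag{D.1}$$

By variation of constants, a continuous path is a mild solution of (4.1) exactly when it solves (D.1) with

$$\zeta_t=e^{-(t-t_0)G}Qh_{t_0}+e^{(t_1-t)G}Ph_{t_1}.$$

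Put $|h|_\mu=\int_{t_0}^{t_1}e^{\mu(t-t_0)}\|h_t\|\,dt$.

**Lemma D.1.** *(a) For each $\zeta\in L^1([t_0,t_1];\mathcal X)$, equation (D.1) has a unique solution in that space. Two such solutions satisfy $|h-h'|_\mu\le2|\zeta-\zeta'|_\mu$.*

*(b) Let $h^0$ be a mild solution, $b_0\in\operatorname{ran}Q$ and $b_1\in\operatorname{ran}P$. There is a mild solution $h^0+v$ with $Qv_{t_0}=b_0$, $Pv_{t_1}=b_1$ and*

$$\|v_t\|\le2e^{-\mu(t-t_0)}\|b_0\|+2e^{\mu(t_1-t)}\|b_1\|.$$

*(c) For every $t_1$, the set $\{h_{t_1}:h_0\in\mathcal X\}$ is dense in $\mathcal X$.*

*Proof.* After weighting by $e^{\mu(t-t_0)}$, the integral kernel in (D.1) has norm at most $e^{-\varkappa|t-u|}$. The right side of (D.1) is therefore a contraction with constant $2\Lambda/\varkappa\le1/2$. This holds both in $|\cdot|_\mu$ and in the corresponding weighted supremum norm on continuous paths. The first norm gives (a), and the second gives (b).

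For (c), assume $t_1>0$. Fix $f\in\mathcal X$ and a mild solution $h^0$. Apply (b) on $[0,t_1]$ with $b_0=0$ and $b_1=P(f-h^0_{t_1})$. Then

$$\|Qv_{t_1}\|\le\Lambda\int_0^{t_1}e^{-\mu_{J+1}(t_1-u)}\|v_u\|\,du\le\frac{2\Lambda}{\varkappa}\|f-h^0_{t_1}\|.$$

Hence $h^0_{t_1}+v_{t_1}-f=Q(h^0_{t_1}-f)+Qv_{t_1}$ tends to zero as $J\to\infty$. □

The forward flow is Lipschitz by Gronwall's inequality. By (c) and the closure property in Appendix A.2, we may therefore treat the state at time $t_a\wedge\tau$ as unrestricted.

### D.2 Proof of Theorem 4.1

The lower bound $r_n$ holds in all cases by Theorem 3.1(ii). If $\tau=t_a$, the closure of $\mathcal G_\tau$ is the linear model $\{(h,h):h\in\mathcal X\}$, with $g_j=1$. Part (ii) then follows from Theorem 3.1.

**Late calibration, upper bound.** Let $\Delta=\tau-t_a>0$ and $[t_0,t_1]=[t_a,\tau]$. Define

$$\widehat\zeta_t=e^{-(t-t_a)G}QY+e^{(\tau-t)G}PZ,\qquad t>t_a.$$

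Splitting the sum at $\mu_j=2\mu$ gives

$$\sum_{j>J}e^{-2t(\mu_j-\mu)}\le\#\{j:\mu_j\le2\mu\}+\sum_je^{-t\mu_j}\lesssim J+t^{-1/\nu}.$$

The square root of this bound is integrable at zero. By Minkowski's inequality, $\widehat\zeta\in L^1$ almost surely. If $\zeta$ corresponds to the true trajectory, then

$$\mathbb E|\widehat\zeta-\zeta|_\mu^2\lesssim\|Qa(L)x\|^2+\frac Jn+\frac{Je^{2\mu\Delta}}m. \tag{D.2}$$

Let $\widehat h$ solve (D.1) with input $\widehat\zeta$. Estimate $Ph_{t_a}$ by

$$\widehat y=e^{\Delta G}PZ-\int_{t_a}^\tau e^{(u-t_a)G}P\Phi(u,\widehat h_u)\,du.$$

Lemma D.1(a) gives

$$\|\widehat y-Ph_{t_a}\|\le e^{\mu\Delta}m^{-1/2}\|P\xi\|+2\Lambda|\widehat\zeta-\zeta|_\mu .$$

Put $\widehat x=a(L)^{-1}(PY-\widehat y)$. Since $\|Qa(L)x\|\lesssim J^{-\alpha-\beta}$, (D.2) yields

$$\mathbb E\|\widehat x-x\|^2\lesssim J^{-2\beta}+\frac{J^{2\alpha+1}}n+\frac{J^{2\alpha+1}e^{2\mu\Delta}}m .$$

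Take $J=J_n\wedge\lfloor c(\log m)^{1/\nu}\rfloor$. For small $c$ the last term is $O(m^{-1/2})$, which proves the upper bound.

**Late calibration, lower bound.** Apply Lemma D.1(b) on $[t_a,\tau]$ with $b_1=0$ and $b_0=cJ^{-\alpha-\beta}e_{J+1}$. The vector $v_{t_a}$ lies in the span of $e_1,\dots,e_{J+1}$ and has norm at most $2\|b_0\|$. For small $c$, the target $x=-a(L)^{-1}v_{t_a}$ therefore belongs to $\mathcal X_\beta(R)$. Its last coordinate shows that $\|x\|\gtrsim J^{-\beta}$.

The parameters $(0,h^0)$ and $(x,h^0+v)$ give the same acquisition mean. Their divergence is

$$\tfrac m2\|v_\tau\|^2\le2me^{-2\mu\Delta}\|b_0\|^2.$$

This is at most $1/2$ for $J=\lceil C(\log m)^{1/\nu}\rceil$ with $C$ large. The two-point bound completes part (iii).

**Early calibration, upper bound.** On $(\tau,t_a]$, solve

$$\widehat h_t=e^{-(t-\tau)G}Z+\int_\tau^te^{-(t-u)G}\Phi(u,\widehat h_u)\,du.$$

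Since $\mathbb E\|e^{-tG}\xi\|^2\lesssim t^{-1/\nu}$, the first term is almost surely integrable in time. A unique solution exists by contraction in $L^1$ with weight $e^{-2\Lambda t}$, and the right side defines it at every $t>\tau$. For $v=\widehat h-h$, the inequalities of Gronwall and Minkowski give

$$(\mathbb E\|v_t\|^2)^{1/2}\lesssim m^{-1/2}(t-\tau)^{-1/(2\nu)}.$$

The smoothing estimate $\|L^{\nu'}e^{-tG}\|\lesssim t^{-\nu'/\nu}$ then gives, for $\nu'<\nu$,

$$(\mathbb E\|L^{\nu'}v_{t_a}\|^2)^{1/2}\lesssim m^{-1/2}\Big[1+\int_\tau^{t_a}(t_a-u)^{-\nu'/\nu}(u-\tau)^{-1/(2\nu)}\,du\Big]\lesssim m^{-1/2}.$$

The estimator $\widehat x=a(L)^{-1}P(Y-\widehat h_{t_a})$ thus has risk at most a constant times

$$J^{-2\beta}+\frac{J^{2\alpha+1}}n+\frac{J^{2(\alpha-\nu')_+}}m.$$

Optimizing over $J$ proves the upper bound. If $\alpha<\nu$, the choice $\nu'=\alpha$ gives $r_n\vee m^{-1}$.

**Early calibration, lower bound.** Suppose $\alpha+\beta<\nu$. Fix $J$ and apply Lemma D.1(b) on $[\tau,t_a]$ with $b_0=0$ and $b_1=cm^{-1/2}e_1$. Then $\sup_t\|v_t\|\lesssim cm^{-1/2}$. Variation of constants and the smoothing estimate with $\nu'=\alpha+\beta$ give

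$$\|L^{\alpha+\beta}v_{t_a}\|\lesssim cm^{-1/2}.$$

So $x=-a(L)^{-1}v_{t_a}$ lies in $\mathcal X_\beta(R)$ for large $m$, and $|x_1|\asymp m^{-1/2}$. The parameters $(0,h^0)$ and $(x,h^0+v)$ have the same acquisition mean and divergence $O(c^2)$. For small $c$, the two-point bound gives a risk of order at least $m^{-1}$. □
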